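\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[square,numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eof}{\hfill{$\Box$}}

\begin{document}

\title{Optimal hedging with non-linear wealth dynamics and random coefficients: an exact curvature criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. This paper determines which non-linear drifts make a hedging problem solvable for all random coefficients. The market is Brownian with zero interest rate, and the drift of the wealth is a linear term minus a Lipschitz function $\varphi$ of the portfolio. The loss is smooth, strictly convex and subject to growth conditions, but need not be monotone. A liability is a bounded claim plus a stochastic integral of a bounded process. For a non-exponential loss, optimal portfolios exist for all horizons, initial wealths, liabilities and bounded coefficients with covariance at least $\Sigma$ if and only if $-a\Sigma\le D^2\varphi\le b\Sigma$. Here $a$ and $b$ are the infima of the absolute risk aversion on the decreasing and increasing parts of the loss. The criterion covers problems that are neither convex nor homogeneous. For bounded risk tolerance, it is also the exact condition for the stochastic maximum principle to be sufficient. Finally, we consider a fixed complete market with constant, possibly different, returns for long and short positions. Every square integrable claim has a mean-variance optimal hedge from every initial wealth if and only if all extreme market prices of risk have the same length.

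{\textbf{Key words}.} non-linear wealth dynamic; mean-variance hedging; non-convex stochastic control; maximum principle; Tanaka's equation

\textbf{Mathematics Subject Classification (2020)} 60H10 91G10 93E20

\section{Introduction}

A hedging problem asks for a portfolio whose terminal wealth $X_T$ minimizes the expected loss $\E\ell(X_T-H)$ against a liability $H$. A quadratic loss gives mean-variance hedging, and with constant $H$ the auxiliary problem of mean-variance portfolio selection. A decreasing loss gives utility maximization with a random endowment. Short selling costs, price pressure and taxes make the drift of $X$ a non-linear function of the portfolio; see Jouini and Kallal \cite{JK}, Cuoco and Cvitanic \cite{CC} and El Karoui et al. \cite{EPQ1}.

With random coefficients, optimal portfolios have mainly been obtained in two ways. The first is convexity. It is available for a concave drift and a decreasing loss \cite{CC,CK,EPQ1}, and for a linear drift and a quadratic loss under convex constraints (Czichowsky and Schweizer \cite{CS}). The second is a symmetry which reduces the problem to a backward stochastic differential equation (BSDE). It is available for the exponential loss (Hu et al. \cite{HIM}) and for homogeneous quadratic problems (Hu and Zhou \cite{HZ}).

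Ji, Jin and Shi \cite{JJS} use both to solve the mean-variance problem with the drift $(\pi^+)'\underline\mu-(\pi^-)'\bar\mu$. They stress that convex duality needs a monotone loss, and they recover monotonicity because their optimal wealth stays on one side of the vertex of the parabola. A random liability removes both this property and the homogeneity. The problem is then non-convex even though the drift is concave.

Other results do not settle whether the infimum is attained in such a case. Guan et al. \cite{GSX} solve a Markovian problem with two interest rates. Qiu \cite{Qi} studies value functions through stochastic HJB equations. Convexity is not needed in discrete time (Pennanen et al. \cite{PPR}) or for relaxed controls (El Karoui et al. \cite{ENJ}), but a relaxed control is not a portfolio adapted to the given noise. Cox and Robinson \cite{CR} exhibit a two-dimensional control problem whose optimal state equation has no strong solution.

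In this paper, a necessary and sufficient condition is found for the drifts $\pi'\mu_t-\varphi(\pi)$ with $\varphi$ Lipschitz, and for the losses of Assumption \ref{assloss}. Unless the loss is exponential, the problem is solvable for all the data of Definition \ref{data} exactly when the curvature of $\varphi$ lies between two bounds set by the risk aversion (Theorem \ref{main}). Within these bounds lie problems to which neither of the two methods applies. Outside them, existence fails already for constant coefficients and a liability affine in $W_T$. When the risk tolerance is bounded, the same bounds decide whether the maximum principle is sufficient (Theorem \ref{smp}). This provides a sub-derivative of the kind sought in Ji \cite{Ji} and \cite{JJS}, with no concavity or monotonicity. For the complete market of \cite{JJS} with constant coefficients, we also decide solvability market by market (Theorem \ref{fixed}).

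Existence comes from replacing the average of several wealth processes by two exponential means, one for each side of the vertex. Such means go back to Pratt \cite{Pra} and Avriel \cite{Av}. Neither mean is a wealth process, but a wealth process can be steered between them. For non-existence, we arrange that an optimal portfolio would reverse its exposure whenever the surplus crosses a curve, as in Tanaka's equation. Our equation is only a perturbation of Tanaka's, and perturbations can create strong solutions (Prokaj \cite{Pr}). We exclude this by an argument on the local minima of Brownian motion.

The problem and the main theorem are stated in Section 2. Section 3 constructs optimal portfolios, and Section 4 treats the maximum principle. Section 5 gives a test for non-existence. It is applied to general drifts in Section 6 and to the market of \cite{JJS} in Section 7. Section 8 concludes.

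\section{Formulation of the problem}

Let $W$ be an $n$-dimensional Brownian motion and $\{\mathcal F_t\}$ its augmented filtration. A prime denotes transposition, and $\E_S=\E[\,\cdot\,|\mathcal F_S]$. The positive constants $c,C$ may change from line to line. There are $m\le n$ stocks and the interest rate is zero. The wealth $X=X^\pi$ of a portfolio $\pi$ satisfies
\begin{equation}\label{wealth}
dX_t=f_t(\pi_t)dt+\pi_t'\sigma_tdW_t,\quad X_0=x,\qquad f_t(\pi)=\pi'\mu_t-\varphi(\pi).
\end{equation}
We fix a friction $\varphi$, a matrix $\Sigma$ and a loss $\ell$.

\begin{assumption}\label{assfr}
$\varphi:\R^m\to\R$ is Lipschitz with $\varphi(0)=0$, and $\Sigma\in\R^{m\times m}$ is symmetric and positive definite.
\end{assumption}

\begin{assumption}\label{assloss}
$\ell\in C^2(\R)$, $\ell>0$, $\ell''>0$, and for some $C_0\ge1$,
\begin{equation}\label{growth}
\ell''+(\ell')^2/\ell''\le C_0\ell .
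\end{equation}
Moreover, either {\rm(A)} $\ell$ has a minimum point $y_*$, called the vertex, or {\rm(B)} $\ell'\le-c_0\ell$ for some $c_0>0$.
\end{assumption}

Case (A) contains $1+y^2$ and $\cosh y$. Case (B) contains $U(\infty)-U$ for every increasing $C^2$ utility $U$ whose absolute risk aversion lies between two positive constants. We call $\ell$ \emph{exponential} if $\ell(y)=ce^{-Ay}$ with $A>0$.

\begin{definition}\label{data}
The data consist of $T>0$, $x\in\R$, bounded predictable processes $\mu,\sigma$ with $\sigma_t\sigma_t'\ge\Sigma$, and a liability $H=\zeta+\int_0^Th_t'dW_t$, where $\zeta\in L^\infty(\mathcal F_T)$ and $h$ is bounded and predictable. A predictable portfolio $\pi$ is admissible if $\E(\int_0^T|\pi_t|^2dt)^{r/2}<\infty$ for some $r>1$.
\end{definition}

Write $D^\pi_t=X^\pi_t-\int_0^th_s'dW_s$ and $\xi^\pi=X^\pi_T-H=D^\pi_T-\zeta$. The problem is
\begin{equation}\label{problem}
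\mathrm{Minimize}\ J(\pi)=\E\,\ell(\xi^\pi)\ \mbox{ over admissible }\pi .
\end{equation}
Set
\[
a=\inf_{\ell'(y)<0}\frac{\ell''(y)}{|\ell'(y)|},\qquad b=\inf_{\ell'(y)>0}\frac{\ell''(y)}{\ell'(y)} .
\]
The \emph{curvature condition} is
\begin{equation}\label{curv}
\varphi(\pi)+\frac a2\pi'\Sigma\pi\ \mbox{ is convex},\qquad \varphi(\pi)-\frac b2\pi'\Sigma\pi\ \mbox{ is concave}.
\end{equation}
In case (B) we have $b=\infty$, and the second requirement is void. Since limits of convex functions are convex, \eqref{curv} is equivalent to
\begin{equation}\label{curv2}
\pi\mapsto\tfrac12\ell''(y)\,\pi'\Sigma\pi-\ell'(y)\varphi(\pi)\ \mbox{ is convex for every }y\in\R .
\end{equation}

\begin{theorem}\label{main}
Suppose Assumptions \ref{assfr} and \ref{assloss} hold and $\ell$ is not exponential. Then the following are equivalent:
\begin{itemize}
\item[{\rm(i)}] the problem \eqref{problem} has an optimal portfolio for all data;
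\item[{\rm(ii)}] it has an optimal portfolio for all data in which $\mu,\sigma,h,\zeta$ are constants;
\item[{\rm(iii)}] the curvature condition \eqref{curv} holds.
\end{itemize}
If $\ell$ is exponential, then {\rm(i)} holds for every $\varphi$.
\end{theorem}

\begin{example}[Volume discounts]
Let $m=1$ and $\varphi(\pi)=\varepsilon\log(1+|\pi|)$ with $\varepsilon>0$. The drift is not concave. For a non-exponential loss of type {\rm(B)}, statement {\rm(i)} holds exactly when $\varepsilon\le a\Sigma$.
\end{example}

\begin{example}[A loss with a vertex]
Let $m=1$, $\ell=\cosh$ and $\varphi(\pi)=\varepsilon(\sqrt{1+\pi^2}-1)$ with $\varepsilon>0$. Then $a=b=1$, and {\rm(i)} holds exactly when $\varepsilon\le\Sigma$.
\end{example}

\begin{example}[Mean-variance hedging]
For $\ell=1+y^2$ we have $a=b=0$, so {\rm(i)} holds exactly when $\varphi$ is linear.
\end{example}

The proof of Theorem \ref{main} has three steps.
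\begin{itemize}
\item Step 1: Under \eqref{curv}, turn a minimizing sequence into a convergent one (Section 3).
\item Step 2: Show that certain switching rules cannot be followed by an adapted control (Section 5).
\item Step 3: If \eqref{curv} fails, choose constant data which force such a rule (Section 6).
\end{itemize}
Assumptions \ref{assfr} and \ref{assloss} are in force until the end of Section 6.

\section{Solution for the problem \eqref{problem}}

By \eqref{growth}, $|\ell'|\le C_0\ell$, so $\ell(y+d)\le e^{C_0|d|}\ell(y)$. Hence there is a constant $C_1$ such that
\begin{equation}\label{stop}
\E_S\,\ell(\xi^\pi)\le C_1\ell(D^\pi_S)\quad\mbox{if $\pi$ vanishes after the stopping time }S.
\end{equation}
In particular $V=\inf J$ is finite. Put $\rho=1-1/(2C_0)$. Then $(\ell^\rho)''\ge\frac\rho2\ell^{\rho-1}\ell''$. So $\ell^\rho$ is strictly convex and satisfies \eqref{growth} with another constant.

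Call $\QQ$ a \emph{bounded change of measure} if its Girsanov kernel is bounded by a constant depending only on the data. The conditional densities between $\PP$ and $\QQ$ then have bounded conditional moments of all orders. We have $|f_t(\pi)-f_t(\tilde\pi)|\le C|\sigma_t'(\pi-\tilde\pi)|$. Therefore, for admissible $\pi,\tilde\pi$, the process $X^\pi-X^{\tilde\pi}$ is a martingale under some bounded change of measure. Taking $\tilde\pi=0$ shows that $D^\pi$ stays within a distance $C$ of such a martingale.

\begin{lemma}\label{est}
{\rm(1)} For admissible $\pi$ and stopping times $S\le T$,
\[
\ell(D^\pi_S)\le C\,\E_S\ell(\xi^\pi),\qquad \E\sup_{t\le T}\ell(D^\pi_t)\le CJ(\pi).
\]
{\rm(2)} Let $\pi^j$ be admissible. If $\xi^{\pi^j}$ is bounded in $L^r$ for some $r>1$ and converges in probability, then its limit is $\xi^\pi$ for an admissible $\pi$.
\end{lemma}

\pf (1) Take $\rho<\rho_1<1$. By the inequalities of Jensen and H\"older,
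\[
\ell^\rho(D^\pi_S)\le C\,\E_S^{\QQ}\ell^\rho(\xi^\pi)\le C\big(\E_S\ell^{\rho_1}(\xi^\pi)\big)^{\rho/\rho_1}.
\]
Jensen's inequality gives the first claim. Doob's inequality with exponent $1/\rho_1$ gives the second.

(2) Take $1<r_1<r_2<r_3<r$, and let $\QQ$ make $X^{\pi^j}-X^{\pi^k}$ a martingale. The inequalities of H\"older, Burkholder and Doob give
\[
\Big\|\Big(\int_0^T|\pi^j-\pi^k|^2dt\Big)^{1/2}\Big\|_{L^{r_1}(\PP)}
\le C\|\xi^{\pi^j}-\xi^{\pi^k}\|_{L^{r_2}(\QQ)}\le C\|\xi^{\pi^j}-\xi^{\pi^k}\|_{L^{r_3}(\PP)}\to0 .
\]
So the portfolios converge, and we can pass to the limit in \eqref{wealth}. \eof

\medskip
Split $\ell=\ell_-+\ell_+$ as follows. In case (A), $\ell_-(y)=\ell(y\wedge y_*)-\ell(y_*)$ and $\ell_+(y)=\ell(y\vee y_*)$. In case (B), $\ell_-=\ell$ and $\ell_+=0$, and all terms involving $b$ are omitted below. Let
\[
\psi_\theta(y)=(e^{\theta y}-1)/\theta,\qquad\psi_0(y)=y.
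\]
By the definition of $a$ and $b$, the functions $\ell_-'(y)e^{ay}$ and $\ell_+'(y)e^{-by}$ are non-decreasing. Thus $\ell_-$ is a convex function of $\psi_{-a}$, and $\ell_+$ is a convex function of $\psi_b$. Adding the two tangent inequalities yields
\begin{equation}\label{tangent}
\ell(y+d)\ge\ell(y)+\ell'(y)^+\psi_b(d)-\ell'(y)^-\psi_{-a}(d).
\end{equation}

The next lemma takes the place of convexity.

\begin{lemma}\label{sandwich}
Suppose \eqref{curv} holds. For admissible $\pi^1,\dots,\pi^k$ and $\varepsilon>0$, there is an admissible $\pi$ such that, for both signs,
\[
\ell_\pm(\xi^\pi)\le e^{C_0\varepsilon}\,\frac1k\sum_{j=1}^k\ell_\pm(\xi^{\pi^j})\quad a.s.
\]
\end{lemma}

\pf Write $X^j=X^{\pi^j}$ and define
\[
M^\theta=\psi_\theta^{-1}\Big(\frac1k\sum_j\psi_\theta(X^j)\Big),\qquad
w_j=\frac{e^{\theta X^j}}{\sum_ie^{\theta X^i}},\qquad \pi^{[\theta]}=\sum_jw_j\pi^j .
\]
Then $M_0^\theta=x$ and $M^{-a}\le M^b$. By It\^o's formula,
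\[
dM^\theta=\Big[\sum_jw_j\Big(f_t(\pi^j)+\frac\theta2|\sigma'\pi^j|^2\Big)-\frac\theta2|\sigma'\pi^{[\theta]}|^2\Big]dt+(\pi^{[\theta]})'\sigma dW .
\]
Condition \eqref{curv} and $\sigma\sigma'\ge\Sigma$ imply that
\begin{equation}\label{pointwise}
f_t(\pi)-\frac a2|\sigma_t'\pi|^2\mbox{ is concave},\qquad f_t(\pi)+\frac b2|\sigma_t'\pi|^2\mbox{ is convex}.
\end{equation}
So the drift of $M^{-a}$ is at most $f_t(\pi^{[-a]})$, and the drift of $M^b$ is at least $f_t(\pi^{[b]})$. Consequently $X-M^{-a}$ does not decrease while $\pi^{[-a]}$ is held, and $X-M^b$ does not increase while $\pi^{[b]}$ is held.

Hold $\pi^{[-a]}$ until $X$ meets $M^b+\varepsilon$, then hold $\pi^{[b]}$ until $X$ meets $M^{-a}$, and repeat. In case (B), never switch. Since $|\pi|\le\max_j|\pi^j|$, the wealth would have a limit at any accumulation point of the switching times. This is impossible, as the two continuous barriers are at least $\varepsilon$ apart. Hence $\pi$ is admissible and
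\[
M^{-a}\le X^\pi\le M^b+\varepsilon .
\]
The means $M^\theta$ commute with translations. So Jensen's inequality gives
\[
\ell_-(M_T^{-a}-H)\le\frac1k\sum_j\ell_-(\xi^{\pi^j}),\qquad
\ell_+(M_T^{b}-H)\le\frac1k\sum_j\ell_+(\xi^{\pi^j}).
\]
The claim follows because $\ell_-'\le0$ and $0\le\ell_+'\le C_0\ell_+$. \eof

\begin{theorem}\label{exist}
Under \eqref{curv}, the problem \eqref{problem} has an optimal portfolio for all data.
\end{theorem}

\pf Step 1. Take a minimizing sequence $\pi^j$. The non-negative variables $\ell_\pm(\xi^{\pi^j})$ are bounded in $L^1$. By Koml\'os' theorem \cite{Kom}, after passing to a subsequence, their Ces\`aro means $\eta^k_\pm$ converge a.s. to finite limits $\eta_\pm$.

Lemma \ref{sandwich} gives portfolios $\tilde\pi^k$ whose surpluses $\tilde\xi^k$ satisfy $e^{C_0/k}\eta^k_\pm-\ell_\pm(\tilde\xi^k)\ge0$. The sum of these two differences has expectation at most $e^{C_0/k}\E(\eta_-^k+\eta_+^k)-V$, which tends to zero. Hence $\tilde\pi^k$ is minimizing, and $\ell_\pm(\tilde\xi^k)\to\eta_\pm$ in probability.

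Step 2: Case (A). The function $\ell_+-\ell_-$ is a homeomorphism of $\R$, so $\tilde\xi^k$ converges in probability. As $\ell^\rho$ is positive, strictly convex and has a minimum, $\ell(y)\ge c|y|^{1/\rho}$. So $\tilde\xi^k$ is bounded in $L^{1/\rho}$. Lemma \ref{est}(2) and Fatou's lemma give an optimal portfolio.

Step 3: Case (B). Let $A_k$ be the event that $\E_t\ell(\tilde\xi^k)\ge2C_1\ell(D_t^{\tilde\pi^k})$ for some $t\le T$. On $A_k$, stop trading at the first such time. Denote the resulting portfolio by $\hat\pi^k$, and its processes by $\hat D^k,\hat\xi^k$. By \eqref{stop},
\[
\E[\ell(\hat\xi^k)1_{A_k}]\le\tfrac12\E[\ell(\tilde\xi^k)1_{A_k}] .
\]
Since $J(\hat\pi^k)\ge V$ and $J(\tilde\pi^k)\to V$, both sides tend to zero. Thus $\hat\pi^k$ is minimizing and $\ell(\hat\xi^k)\to\eta_-$ in probability.

By construction, $\E_S\ell(\hat\xi^k)\le2C_1\ell(\hat D^k_S)$ for every stopping time $S$. As $\ell'\le-c_0\ell$, this gives $\E_S\exp(c_0(\hat\xi^k-\hat D^k_S)^-)\le C$. Let $N$ be the martingale, under a bounded change of measure $\QQ$, that stays within $C$ of $\hat D^k$. By the Cauchy--Schwarz inequality,
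\[
\E^\QQ_S|N_T-N_S|=2\,\E_S^\QQ(N_T-N_S)^-\le C .
\]
The John--Nirenberg inequality \cite{Ka} bounds $N_T$ in $L^4(\QQ)$, uniformly in $k$. So $\hat\xi^k$ is bounded in $L^2(\PP)$. It follows that $\eta_->0$ and $\hat\xi^k\to\ell^{-1}(\eta_-)$ in probability. We conclude as in Step 2. \eof

\begin{remark}
The proof applies to any predictable drift $f_t(\omega,\pi)$ that is uniformly Lipschitz, vanishes at $\pi=0$ and satisfies \eqref{pointwise}. Thus the friction may be random as well.
\end{remark}

The exponential case follows from the method of \cite{HIM}.

\begin{proposition}\label{expo}
If $\ell(y)=ce^{-Ay}$, the problem \eqref{problem} has an optimal portfolio for all data.
\end{proposition}

\pf Let $g_t(z)=\min_\pi[\frac A2|\sigma_t'\pi-h_t-z|^2-f_t(\pi)]$. This function is continuous in $z$, satisfies $|g_t(z)|\le C(1+|z|^2)$, and its minimizers satisfy $|\pi|\le C(1+|z|)$. By \cite{Ko}, the BSDE $dY=-g_t(Z)dt+Z'dW$, $Y_T=\zeta$, has a solution with $Y$ bounded and $Z$ square integrable.

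For every $\pi$, the process $\ell(D^\pi-Y)$ is a local submartingale. If $J(\pi)<\infty$, it is a submartingale by Lemma \ref{est}(1), so $J(\pi)\ge\ell(x-Y_0)$. For a predictable minimizer $\pi^*$ of $g_t(Z_t)$, it is a positive local martingale, so $J(\pi^*)\le\ell(x-Y_0)$. \eof

\section{Verification}

Let $\partial f_t$ be the Clarke gradient of $f_t$. We write the adjoint process in the form used by Horst et al. \cite{HHIRZ} for linear markets.

\begin{definition}
An admissible $\pi$ is stationary if there is a bounded adapted process $Y$ with $Y_T=\zeta$ such that $p_t=\ell'(D_t^\pi-Y_t)$ is a continuous martingale and
\begin{equation}\label{foc}
dp_t=q_t'dW_t,\qquad 0\in p_t\,\partial f_t(\pi_t)+\sigma_tq_t\quad a.e.
\end{equation}
\end{definition}

\begin{theorem}\label{smp}
Suppose $|\ell'|/\ell''$ is bounded. Then every optimal portfolio is stationary. The converse holds for all data if and only if \eqref{curv} holds. In that case the system \eqref{wealth}, \eqref{foc} is solvable for all data.
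\end{theorem}

\pf Step 1: Sufficiency under \eqref{curv}. Let $\pi^*$ be stationary and $J(\pi)<\infty$. Put $\delta=\pi-\pi^*$ and $\Delta=X^\pi-X^{\pi^*}$. Take $v_t\in\partial f_t(\pi_t^*)$ with $\sigma_tq_t=-p_tv_t$. By \eqref{pointwise}, the remainder $R=f_t(\pi)-f_t(\pi^*)-v'\delta$ satisfies
\[
-\frac b2|\sigma'\delta|^2\le R\le\frac a2|\sigma'\delta|^2 .
\]
Let $\Psi=p^+\psi_b(\Delta)-p^-\psi_{-a}(\Delta)$, and let $L$ be the local time of $p$ at zero. By Tanaka's formula, the finite variation part of $d\Psi$ is
\[
p^+e^{b\Delta}\Big(R+\frac b2|\sigma'\delta|^2\Big)dt
+p^-e^{-a\Delta}\Big(\frac a2|\sigma'\delta|^2-R\Big)dt
+\frac12\big(\psi_b(\Delta)-\psi_{-a}(\Delta)\big)dL .
\]
All three terms are non-negative. By \eqref{tangent},
\[
\Psi_t\le\ell(D^\pi_t-Y_t)-\ell(D_t^{\pi^*}-Y_t).
\]
So $\Psi$ has an integrable upper bound by Lemma \ref{est}(1), and Fatou's lemma gives $\E\Psi_T\ge\Psi_0=0$. Therefore $J(\pi^*)\le J(\pi)$.

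Step 2: Failure without \eqref{curv}. Let $F$ be the function in \eqref{curv2}, for a $y$ at which it is not convex. Points of differentiability of $F$ are dense, so the tangent planes at these points cannot all lie below $F$. Choose such a point $\pi_0$ and a point $\pi_1$ with
\[
B=F(\pi_1)-F(\pi_0)-\nabla F(\pi_0)'(\pi_1-\pi_0)<0 .
\]
Take $\sigma\sigma'=\Sigma$, $\mu=\nabla\varphi(\pi_0)$, $x=y$ and $H=f(\pi_0)T+\pi_0'\sigma W_T$. The constant portfolio $\pi_0$ is stationary with $p\equiv\ell'(y)$. But $J(\pi_1)=J(\pi_0)+BT+o(T)$, so $\pi_0$ is not optimal for small $T$.

Step 3: The inclusion is necessary. Let $\pi^*$ be optimal, with processes $D,\xi$. Put $p_t=\E_t\ell'(\xi)=p_0+\int_0^tq'dW$. Let $g_t$ be the point of least norm in the compact convex set $p_t\partial f_t(\pi^*_t)+\sigma_tq_t$, and let $\eta=-g/(1+|g|)$. Take a stopping time $S$ up to which $p$, $\int|q|^2dt$ and $\int\eta'\sigma dW$ are bounded.

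Adding $\varepsilon\eta1_{[0,S]}$ to $\pi^*$ changes the wealth by at most $C\varepsilon$. Since $\ell''\le C_0\ell$, it changes $J$ by
\[
\E\int_0^S\Big[p_t\big(f_t(\pi_t^*+\varepsilon\eta_t)-f_t(\pi_t^*)\big)+\varepsilon\eta_t'\sigma_tq_t\Big]dt+O(\varepsilon^2).
\]
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Fatou's lemma gives $0\le-\E\int_0^S|g|^2/(1+|g|)dt$. Letting $S\uparrow T$ yields $g=0$.

Step 4: The process $Y=D-(\ell')^{-1}(p)$ is bounded. Optimality, \eqref{stop} and Lemma \ref{est}(1) give
\begin{equation}\label{twosided}
c\,\ell(D_S)\le\E_S\ell(\xi)\le C_1\ell(D_S)
\end{equation}
for all stopping times $S$. In particular $|p_t|\le C\ell(D_t)$. We also have $|(\log|\ell'|)'|\ge a\wedge b>0$. So $Y$ is bounded wherever $p_t/\ell'(D_t)$ lies between two positive constants. In case (B) this holds everywhere, because $|\ell'|$ is comparable to $\ell$.

In case (A), $Y$ is bounded where $D$ is bounded. Suppose $D_t\ge y_1=y_*+\|\zeta\|_\infty$. The event $\xi<y_*$ requires $D$ to reach $y_1$. Applying \eqref{twosided} at that time gives $\E_t[\ell(\xi)1_{\{\xi<y_*\}}]\le C$. To the right of the vertex, $\ell'\ge b(\ell-\ell(y_*))$. Hence $p_t\ge c\ell(D_t)-C$, which bounds the ratio for large $D_t$. Large negative $D_t$ is treated symmetrically.

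The last assertion now follows from Theorem \ref{exist}. \eof

\begin{remark}
Condition \eqref{foc} says that $p$ is a signed local martingale density for the linear market with excess return $v_t\in\partial f_t(\pi_t)$. Thus $v$ and $p$ play the roles of the sub-derivative and the variance-optimal density in \cite{JJS}. In case (A), $p$ may change sign. Each sign change adds local time to $\Psi$, and this term has the favourable sign.
\end{remark}

\section{A switching rule that cannot be followed}

We use the following facts. Let $g$ be the time of the minimum of a Brownian motion $B$ on a fixed interval. Then $g$ and the two rescaled pieces of path on either side of $g$ are independent, and both pieces are Brownian meanders \cite{De}. The law of the meander is equivalent to that of the three-dimensional Bessel process on $[0,1]$ \cite{Im}. For every $\varepsilon>0$, the latter exceeds $t^{1/2+\varepsilon}$ for all small $t$ \cite{DE}. Using rational intervals, we see that a.s. every local minimum time $g$ of $B$ satisfies
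\begin{equation}\label{cusp}
B_t-B_g\ge|t-g|^{1/2+\varepsilon}\quad\mbox{for all $t$ near $g$}.
\end{equation}

\begin{lemma}\label{tanaka}
Let $\tau$ be a stopping time with values in $[t_0,t_1]$, $e\in\R^n$ a unit vector, $c_+,c_-,\gamma>0$, and $\kappa$ a positive continuous function on $[t_0,t_1]$. Let $M$ be adapted, with $dM=\eta'dW$ on $[t_0,\tau]$, where $c\le|\eta|\le C$ and
\[
|\eta_t\mp c_\pm\kappa(t)e|\le C|M_t|^\gamma\quad\mbox{on }\{\pm M_t>0\}.
\]
Then a.s. $M$ has no zero in $[t_0,\tau)$.
\end{lemma}

\pf Extend $\kappa$ by constants. After a deterministic time change, $\int\kappa\,dW$ is a Brownian motion generating the time-changed filtration. After a rotation, we may therefore assume $\kappa=1$ and $e'W=W^1$.

Step 1: Excursions of $M$ start at strict local minima of $W^1$. By Tanaka's formula,
\[
M^+/c_++M^-/c_-=N+\Lambda ,
\]
where $\Lambda$ is non-decreasing and grows only on $\{M=0\}$. The local martingale $N$ satisfies
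\[
c\,dt\le d\langle N\rangle\le C\,dt,\qquad d\langle N-W^1\rangle\le C|M|^{2\gamma}dt .
\]
Let $g\in(t_0,\tau)$ be the left endpoint of an excursion of $M$. Then $N_t\ge N_g$ for $t\le g$ and for $t$ slightly larger than $g$. As $N$ is a time-changed Brownian motion, \eqref{cusp} gives $N_t-N_g\ge c|t-g|^{1/2+\gamma/6}$ near $g$.

On the other hand, $M_t=O(|t-g|^{1/4})$. So $\langle N-W^1\rangle$ varies by $O(|t-g|^{1+\gamma/2})$ between $g$ and $t$. By time change and the H\"older continuity of Brownian paths, $N-W^1$ varies by $O(|t-g|^{1/2+\gamma/5})$. This is of smaller order, which proves the claim.

Step 2: The sign of an excursion is predictable. Let $S$ be the first zero of $M$ in $[t_0,\tau]$, or $\tau$ if there is none. Let $\bar M=\int1_{(S,\tau]}\eta'dW$. Let $A$ be the set of times $t$ such that $\bar M>0$ on some interval $(t,t+\varepsilon)$. We construct a predictable set $K$ such that a.s.
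\begin{equation}\label{AK}
1_A(g)=1_K(g)\quad\mbox{at all strict local minimum times $g\in(0,t_1)$ of }W^1 .
\end{equation}

For rational $r<t\le t_1$, let $g^r_t$ be the time of the minimum of $W^1$ on $[r,t]$, and put $g=g^r_{t_1}$. The rescaled increments of $W$ after $g$ are independent of $\mathcal G=\sigma(g,W_{\cdot\wedge g})$. They consist of a meander and an independent Brownian motion. Their germ $\sigma$-field is trivial, by the equivalence with the Bessel process and Blumenthal's law. The event $\{g\in A\}$ depends only on $\mathcal G$ and an arbitrarily short initial piece of these increments. So it belongs to $\mathcal G$ up to a null set; this is a zero-one law of Millar's type \cite{Mi}. Hence $1_A(g)=1_{K^r}(g)$ a.s. for some predictable set $K^r$.

For $t<t_1$, the event $\{1_A(g^r_t)\ne1_{K^r}(g_t^r)\}$ is in $\mathcal F_t$, and it is a.s. disjoint from $\{g_t^r=g^r_{t_1}\}$. The latter event has positive conditional probability given $\mathcal F_t$. So the former event is null.

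Let $Z^r=\{t\ge r:W^1_t=\min_{[r,t]}W^1\}$, which is predictable. Enumerate the rationals of $[0,t_1)$ as $r_1,r_2,\dots$, and set
\[
K=\bigcup_j\Big((K^{r_j}\cap Z^{r_j})\setminus\bigcup_{i<j}Z^{r_i}\Big).
\]
A strict local minimum time $g$ lies in some $Z^{r_j}$. For the first such $j$, it equals $g_t^{r_j}$ for all rational $t$ slightly larger than $g$. This proves \eqref{AK}.

Step 3. Let $G_t$ be the last zero of $\bar M$ before $t$. On $\{S<\tau\}$, the zeros of $\bar M$ accumulate at $S$ from the right. So $\bar M_t\ne0$ implies $G_t\in(t_0,\tau)$, and Steps 1 and 2 give $\bar M_t^+=1_K(G_t)\bar M_t$. By the balayage formula \cite[Theorem VI.4.2]{RY}, this equals $\int_0^t1_K(G_s)d\bar M_s$.

Thus $\bar M^+$ and $\bar M^-$ are non-negative local martingales starting from zero, and both vanish. Since $|\eta|\ge c$, we get $S=\tau$. \eof

\medskip
Now consider a scalar control problem. The controls $u$ take values in a closed set $U$ and are admissible as in Definition \ref{data}. Let
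\begin{equation}\label{aux}
\begin{gathered}
D_s=y+\int_0^s\beta(u_r)dr+\int_0^sz(u_r)'dW_r,\\
v(t,y)=\inf_u\E\Big[\Phi(D_t)+\int_0^tk(D_s,u_s)ds\Big].
\end{gathered}
\end{equation}
Here $\beta,z$ are continuous, $k\ge0$, and $t$ is the time to maturity. Only two cases are needed. In the first, \eqref{aux} is the problem \eqref{problem} with constant data. In the second, $U$ is compact and $\Phi,k$ are smooth with exponential growth.

In both cases $v$ is upper semicontinuous, and $|v|\le Ce^{C|y|}$ for bounded $t$. We use the two standard halves of the dynamic programming principle (see, e.g., \cite{BT}). First, conditioning on $\mathcal F_S$ shows that the cost of any control is at least
\begin{equation}\label{dp1}
\E\Big[v(t-S,D_S)+\int_0^Sk(D_s,u_s)ds\Big]
\end{equation}
for stopping times $S\le t$ up to which $D$ is bounded. Second, $v(t,y)$ is at most \eqref{dp1} when $u$ and $S$ are constant, as one sees by pasting nearly optimal controls at time $S$. Testing the second inequality against smooth functions and letting $S\downarrow0$ gives, in the sense of distributions,
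\begin{equation}\label{dp2}
v_t\le\alpha(u)v_{yy}+\beta(u)v_y+k(y,u)\quad\mbox{for each }u\in U,\qquad\alpha=\tfrac12|z|^2 .
\end{equation}

\begin{proposition}\label{test}
Let $\mathcal O=(0,T_0)\times I$, with $I$ an open interval. Let $\mathcal J\subset\R^2$ be open. Let $U_0\subset U$ be a compact set on which $\alpha>0$ and $k=0$, and put $\mathcal H(P,Q)=\min_{U_0}(\alpha Q+\beta P)$. Let $\omega(P,Q)$ be one of the two functions $P$ and $\mathcal H(P,Q)$. Assume the following, for a unit vector $e$ and constants $c_\pm>0$.
\begin{itemize}
\item[{\rm(H1)}] $v$ is Lipschitz on $\mathcal O$, $v_{yy}\in L^\infty(\mathcal O)$, and $(v_y,v_{yy})$ lies a.e. in a compact subset of $\mathcal J$.
\item[{\rm(H2)}] For $y\in I$ and $(P,Q)\in\mathcal J$, the function $\alpha Q+\beta P+k(y,\cdot)$ attains its minimum over $U$, and only in $U_0$. If $\pm\omega(P,Q)>0$, each minimizer satisfies $|z(u)\mp c_\pm e|\le C|\omega(P,Q)|$.
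\item[{\rm(H3)}] For every small $\varepsilon>0$, the function $w=\omega(v_y,v_{yy})$ takes each sign on a subset of $(0,\varepsilon)\times I$ of positive measure.
\end{itemize}
Then the infimum $v(T,y)$ is not attained for any $(T,y)\in\mathcal O$.
\end{proposition}

\pf Step 1: $v_t=\mathcal H(v_y,v_{yy})$ a.e. The inequality $\le$ is \eqref{dp2}. By (H1), $v$ has a parabolic second order Taylor expansion at a.e. point \cite[Appendix]{CFKS}. Suppose the inequality is strict at such a point $(\bar t,\bar y)$.

Let $\phi$ be the Taylor polynomial minus $\varepsilon(|y-\bar y|^2+\bar t-t)$. For small $\varepsilon$ and then small $r$, we have $(\phi_y,\phi_{yy})\in\mathcal J$ and $\phi_t\le\mathcal H(\phi_y,\phi_{yy})$ on $[\bar t-r^2,\bar t]\times[\bar y-r,\bar y+r]$. Moreover, $v\ge\phi+\varepsilon r^2/2$ on the bottom and sides of this box. Apply It\^o's formula and \eqref{dp1} at the exit time. Every control then costs at least $v(\bar t,\bar y)+\varepsilon r^2/2$, a contradiction. In particular, $w$ is $v_y$ or $v_t$.

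Step 2: Regularity, following Kruzhkov \cite{Kru}. The difference quotients $F$ of $v$, in $t$ or in $y$, are uniformly bounded. They solve $F_t=AF_{yy}+BF_y$ with measurable coefficients $c\le A\le C$ and $|B|\le C$. Hence $F_y$ solves the divergence form equation $(F_y)_t=(A(F_y)_y+BF_y)_y$. For a cutoff function $\chi$, the energy estimate and integration by parts give
\[
\int\chi^4F_{yy}^2\le C\int\chi^2F_y^2\le\frac12\int\chi^4F_{yy}^2+C\int F^2 .
\]
So $F_y,F_{yy},F_t$ are locally bounded in $L^2$. The De Giorgi--Nash estimate \cite[Chapter III]{LSU} then bounds $F_y$ locally in a H\"older norm.

Passing to the limit, $v_t$ and $v_y$ belong to the parabolic Sobolev space $W^{1,2}_{2,loc}$, and their $y$-derivatives are locally H\"older continuous. By Step 1, $v\in C^{1,2}(\mathcal O)$.

Let $u$ be a minimizer at $(t,y)$. The function $\alpha(u)v_{yy}+\beta(u)v_y-v_t$ is non-negative on $\mathcal O$ and vanishes at $(t,y)$. At a.e. point, $v_t,v_y,v_{yy}$ have classical first partial derivatives equal to their weak ones. Therefore, at a.e. point and for every minimizer $u$ there,
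\begin{equation}\label{linear}
w_t=\alpha(u)w_{yy}+\beta(u)w_y .
\end{equation}

Step 3: $w$ has a zero in $(0,T)\times I$ at which $w_y\ne0$. Otherwise $w^+$ and $w^-$ belong to $W^{1,2}_{2,loc}$ there and solve the uniformly parabolic equation \eqref{linear}. By (H3), each is positive at some point with $t<T/2$. By the Harnack inequality \cite{KS}, a non-negative solution that is positive at a point is positive at all later points. So both are positive on $(T/2,T)\times I$, which is absurd.

Around this zero $(\bar t,\bar y)$, choose a box
\[
[\bar t-r_1,\bar t+r_1]\times[\bar y-r,\bar y+r]\subset(0,T)\times I
\]
on which $|w_y|\ge c$ and the zero set of $w$ is a continuous graph $y=y^0(t)$ with $|y^0-\bar y|<r/4$. In this box, for some $\gamma\in(0,1)$,
\begin{equation}\label{holder}
|w_y(t,y)-w_y(t,y^0(t))|\le C|w(t,y)|^\gamma .
\end{equation}

Step 4. Suppose $u$ is optimal at $(T,y)$. Put $t_0=T-\bar t-r_1$ and $t_1=t_0+2r_1$. Take an open interval $I_1$, relatively compact in $I$, which contains $y$ and $[\bar y-r,\bar y+r]$. Let $S$ be the exit time of $D$ from $I_1$, capped at $t_1$. By \eqref{dp1} and It\^o's formula,
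\[
\E\int_0^S\big[\alpha(u_s)v_{yy}+\beta(u_s)v_y+k-v_t\big]ds\le0 ,
\]
where the derivatives are evaluated at $(T-s,D_s)$. The integrand is non-negative, so $u_s$ is a minimizer for a.e. $s\le S$. In particular, $D$ has bounded, non-degenerate coefficients up to $S$.

On $\{S>t_0,\ |D_{t_0}-\bar y|<r\}$, let $\tau$ be the first time after $t_0$ at which $|D-\bar y|=r$, capped at $t_1$. Elsewhere let $\tau=t_0$. Non-degenerate It\^o processes spend no time in null sets, and It\^o's formula holds for them with functions in $W^{1,2}_2$ \cite[Sections 2.2 and 2.10]{Kr}. So \eqref{linear} shows that $M_s=w(T-s,D_s)$ satisfies
\[
dM_s=w_y(T-s,D_s)\,z(u_s)'dW_s\quad\mbox{on }[t_0,\tau].
\]
By (H2) and \eqref{holder}, Lemma \ref{tanaka} applies with $\kappa(s)=|w_y(T-s,y^0(T-s))|$, after replacing $e$ by $-e$ if $w_y<0$. Hence $M$ has no zero in $[t_0,\tau)$.

However, $D$ follows any Lipschitz path in $I_1$ starting at $y$, to any given accuracy, with positive probability. To see this, continue $D$ as a Brownian motion after $S$, subtract the path and remove the drift by Girsanov's theorem. What remains is a Brownian motion run with a bounded clock. Choose a path that moves linearly from $\bar y-r/2$ to $\bar y+r/2$ during $[t_0,t_1]$. Then $M$ changes sign before $\tau$ with positive probability, a contradiction. \eof

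\section{Necessity of the curvature condition}

We first show that any failure of convexity can be perturbed into a non-degenerate double well.

\begin{lemma}\label{wells}
Let $F:\R^m\to\R$ be continuous and not convex, with $F\ge c|\pi|^2-C$. For every $\varepsilon>0$, there are points $\pi_1\ne\pi_2$ and a polynomial $q$ of degree at most two, with $\|D^2q\|\le\varepsilon$, such that $G=F-q$ satisfies
\[
G(\pi_1)=G(\pi_2)=0,\qquad G(\pi)\ge c\min_i|\pi-\pi_i|^2 .
\]
\end{lemma}

\pf Take a point where $F$ exceeds its convex envelope, and subtract an affine function supporting the envelope there. By Carath\'eodory's theorem and the growth of $F$, we may then assume that $F\ge0$ and that $F$ has two distinct zeros. Choose an affine coordinate $t(\pi)$, with unit gradient, that has opposite signs at these zeros. Put $g(t)=\min\{F(\pi):t(\pi)=t\}$.

For small $\eta>0$, consider the set where $g(t)-\eta t^2$ equals its convex envelope. This closed set does not contain $0$, is unbounded in both directions, and shrinks as $\eta$ grows. So the endpoints $t_1(\eta)<0<t_2(\eta)$ of its gap around $0$ are monotone in $\eta$. Fix a small $\eta<\varepsilon/4$ at which both are differentiable, and write $t_i=t_i(\eta)$. Subtracting the common tangent from $g(t)-\eta t^2$ gives a function $g_0\ge0$ with $g_0(t_1)=g_0(t_2)=0$.

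For small $\delta$ of either sign, let $s_i=t_i(\eta+\delta)=t_i+O(\delta)$. There is an affine function $\Lambda$ such that
\[
g_0(t)\ge\delta(t-s_1)(t-s_2)+\Lambda(t),\quad\mbox{with equality at }s_1,s_2 .
\]
Thus $\Lambda(s_i)\ge0$ and $\Lambda(t_i)\le C\delta^2$. Comparing $t_2$ with $s_1$, and $t_1$ with $s_2$, shows that the slope of $\Lambda$ is $O(\delta^2)$. So on any bounded interval,
\[
g_0(t)\ge\delta(t-t_1)(t-t_2)-C\delta^2 .
\]
Choose $\delta$ to be a small multiple of $(t-t_1)(t-t_2)$. Together with the quadratic growth of $g_0$, this gives $g_0(t)\ge c\min_i|t-t_i|^2$ on $\R$.

Finally, let $\pi_i$ attain $g(t_i)$. Subtract from $F$ the quadratic polynomial $(g-g_0)(t(\pi))$, and add $\varepsilon/4$ times the squared distance to the line through $\pi_1$ and $\pi_2$. The result is the required $G$. \eof

\begin{theorem}\label{nonexist}
Suppose $\ell$ is not exponential and \eqref{curv} fails. Then there are constants $\mu,\sigma,h,k_0$ with $\sigma\sigma'\ge\Sigma$, an open interval $I$ and $T_0>0$ with the following property. For all $T<T_0$ and $x\in I$, the problem \eqref{problem} with $H=k_0T+h'W_T$ has no optimal portfolio.
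\end{theorem}

\pf Step 1: The market. The risk tolerance $R=-\ell'/\ell''$ is continuous and not constant. The numbers $R_0$ for which $\frac12\pi'\Sigma\pi+R_0\varphi$ is not convex form an open set. This set excludes $0$ and, by \eqref{curv2}, meets the range of $R$. A function has at most countably many local extremal values. So we can choose $R_0=R(y_0)$ in this set such that $R-R_0$ takes both signs in every neighbourhood of $y_0$.

For small $\varepsilon$, the function $F=\frac12\pi'(\Sigma+\varepsilon I_m)\pi+R_0\varphi$ is still not convex. Apply Lemma \ref{wells} and choose $\sigma$ with $\sigma\sigma'=\Sigma+\varepsilon I_m-D^2q\ge\Sigma$. Set
\[
h=\sigma'(2\pi_1+\pi_2)/3,\qquad z(\pi)=\sigma'\pi-h,\qquad\alpha=\tfrac12|z|^2 .
\]
Then $z(\pi_2)=-2z(\pi_1)\ne0$. The function $G-\alpha-R_0\varphi$ is affine. So there are $\mu$ and $k_0$ such that
\begin{equation}\label{G}
G=\alpha-R_0\beta,\qquad\beta(\pi)=\pi'\mu-\varphi(\pi)-k_0 .
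\end{equation}
With these data, \eqref{problem} is the problem \eqref{aux} with $U=\R^m$, $\Phi=\ell$ and $k=0$. We check (H1)--(H3) with $\omega=\mathcal H$.

Step 2: (H2). Let $\mathcal J$ be a small disc centred at $(\ell'(y_0),\ell''(y_0))$. By \eqref{G},
\[
\alpha Q+\beta P=\nu(G+\lambda\alpha),\qquad\nu=-P/R_0,\quad\lambda=Q/\nu-1 .
\]
At the centre, $\nu=\ell''(y_0)>0$ and $\lambda=0$. For small $\lambda$, the function $G+\lambda\alpha$ is coercive. Let $\pi$ be a minimizer, and let $d$ be its distance to the nearer well $\pi_i$. Then
\[
cd^2\le G(\pi)\le\lambda(\alpha(\pi_i)-\alpha(\pi))\le C|\lambda|(d+d^2),
\]
so $d\le C|\lambda|$. Moreover,
\[
\lambda\alpha(\pi)\le\min(G+\lambda\alpha)\le\min_j\lambda\alpha(\pi_j),\qquad\alpha(\pi_2)=4\alpha(\pi_1)>0 .
\]
Hence $i=1$ if $\lambda>0$, and $i=2$ if $\lambda<0$. The minimum divided by $\lambda$ lies between two positive constants. So (H2) holds, with $U_0$ the union of two small closed balls around the wells, $e=z(\pi_1)/|z(\pi_1)|$ and $c_-=2c_+=2|z(\pi_1)|$.

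Let $\Gamma=\min_\pi(\alpha\ell''+\beta\ell')$. This function of $y$ is continuous, and $|\Gamma|\le C\ell$ by \eqref{growth} and $|\beta|\le C(1+|z|)$. We have $\Gamma(y_0)=0$. Near $y_0$, $\Gamma$ has the sign of $R_0/R-1$, so it takes both signs.

Step 3: Concentration. For a portfolio of finite cost, It\^o's formula and Lemma \ref{est}(1) show that
\begin{equation}\label{subm}
\ell(D_s)-\int_0^s\Gamma(D_r)dr,\qquad e^{Cs}\ell(D_s),\qquad e^{Cs}\ell^\rho(D_s)
\end{equation}
are submartingales. Let $t_j\to0$, and let $D^j$ be controlled processes with $D^j_0\to y$ and $\limsup\E\ell(D^j_{t_j})\le\ell(y)$. We claim that
\begin{equation}\label{conc}
\E\phi(D^j_{s_j})\to\phi(y)\quad\mbox{for all }s_j\le t_j\mbox{ and continuous $\phi$ with }|\phi|\le C\ell .
\end{equation}

Indeed, for stopping times $S_j\le t_j$, put $Z_j=\ell(D^j_{S_j})/\ell(y)$. By \eqref{subm}, $\limsup\E Z_j\le1\le\liminf\E Z_j^\rho$. The function $\rho Z+1-\rho-Z^\rho$ is non-negative, vanishes only at $Z=1$ and grows linearly. Hence $Z_j\to1$ in $L^1$.

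Take $S_j$ to be the exit time from $(y-r,y+r)$, capped at $t_j$. Since $\ell(y\pm r)\ne\ell(y)$ for small $r>0$, the exit probability tends to zero. Taking $S_j=s_j$ gives uniform integrability, and \eqref{conc} follows.

Step 4: (H1). Fix $\varepsilon>0$ and write $D_s=y+\Delta_s$. Call a portfolio good for the horizon $t$ if $\E\ell(y_0+\Delta_t)\le\ell(y_0)+\varepsilon_1$. By \eqref{conc}, we can choose $\varepsilon_1$ and $\delta$ so small that all good portfolios satisfy
\[
|\E\phi(y+\Delta_s)-\phi(y_0)|\le\varepsilon\quad\mbox{for }\phi=\ell',\ell'',\Gamma,\quad s\le t<\delta,\quad|y-y_0|<\delta .
\]
After decreasing $\delta$, any portfolio that costs no more than the zero portfolio at such a point $(t,y)$ is good. So on $\mathcal O=(0,\delta)\times(y_0-\delta,y_0+\delta)$, the value $v(t,y)$ is the infimum of $\E\ell(y+\Delta_t)$ over good portfolios. Using also the first submartingale in \eqref{subm}, we obtain
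\[
|v_y-\ell'(y_0)|\le\varepsilon,\qquad v_{yy}\le\ell''(y_0)+\varepsilon,\qquad v+\varepsilon t\mbox{ is non-decreasing in }t .
\]
By \eqref{G}, $\alpha(\pi_1)\ell''(y_0)+\beta(\pi_1)\ell'(y_0)=0$. So \eqref{dp2} gives
\[
-\varepsilon\le v_t\le\alpha(\pi_1)(v_{yy}-\ell''(y_0))+\beta(\pi_1)(v_y-\ell'(y_0))\le C\varepsilon .
\]
Thus $v$ is Lipschitz and $|v_{yy}-\ell''(y_0)|\le C\varepsilon$. For small $\varepsilon$, this is (H1).

Step 5: (H3). We have $(v(t,y)-\ell(y))/t\to\Gamma(y)$ as $t\downarrow0$. Constant portfolios give the upper bound, and \eqref{subm} and \eqref{conc} give the lower bound. Since $\Gamma$ takes both signs near $y_0$, the derivative $v_t$ takes both signs at arbitrarily small times. By Step 1 of the proof of Proposition \ref{test}, which uses only (H1) and (H2), $w=v_t$. So (H3) holds, and Proposition \ref{test} completes the proof. \eof

\medskip
\noindent\textbf{Proof of Theorem \ref{main}:} Clearly (i) implies (ii). Theorem \ref{nonexist} shows that (ii) implies (iii), and Theorem \ref{exist} shows that (iii) implies (i). The exponential case is Proposition \ref{expo}. \eof

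\section{Mean-variance hedging in a fixed market}

In Theorem \ref{nonexist} we were free to choose the coefficients. We now fix them, in the model of \cite{JJS}. Let $m=n$, let $\underline\mu\le\bar\mu$ be constant vectors, and let $\sigma$ be constant and invertible. Consider
\begin{equation}\label{mvh}
\begin{cases}
\mathrm{Minimize}\ \E(X_T-H)^2\ \mbox{ over predictable $\pi$ with }\E\int_0^T|\pi_t|^2dt<\infty,\\
dX_t=\big((\pi_t^+)'\underline\mu-(\pi_t^-)'\bar\mu\big)dt+\pi_t'\sigma dW_t,\quad X_0=x .
\end{cases}
\end{equation}
The market prices of risk form the polytope $\Theta=\{\sigma^{-1}v:\underline\mu\le v\le\bar\mu\}$.

\begin{theorem}\label{fixed}
Fix $T>0$. The problem \eqref{mvh} has a solution for every $x\in\R$ and every $H\in L^2(\mathcal F_T)$ if and only if all vertices of $\Theta$ have the same Euclidean norm.
\end{theorem}

\pf The drift equals $\min_{\theta\in\Theta}\pi'\sigma\theta$. For a predictable $\Theta$-valued process $\theta$, let $N^\theta=\mathcal E(-\int\theta'dW)$. By It\^o's formula, $\E[N_T^\theta X_T]\le x$, with equality for a vertex-valued $\theta$ that attains the minimum in the drift. Since Lipschitz BSDEs are solvable \cite{EPQ}, every $\xi\in L^2$ is replicated from some initial wealth. This wealth must be
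\[
\mathcal P(\xi)=\max_\theta\E[N_T^\theta\xi].
\]
The function $\mathcal P$ is convex and Lipschitz on $L^2$. So \eqref{mvh} asks for a point of $\{\mathcal P=x\}$ nearest to $H$.

(1) Suppose all vertices have norm $R$. If $x\le\mathcal P(H)$, the projection of $H$ on the closed convex set $\{\mathcal P\le x\}$ solves the problem.

Let $x>\mathcal P(H)$. We have $\E(N_T^\theta)^2\le e^{R^2T}$, with equality for vertex-valued $\theta$. So $\mathcal P$ has Lipschitz constant $e^{R^2T/2}$, and $\mathcal P(\xi)=x$ implies $\|\xi-H\|_2\ge(x-\mathcal P(H))e^{-R^2T/2}$. Let $\theta$ be a vertex-valued maximizer for $H$. Then
\[
\xi=H+(x-\mathcal P(H))e^{-R^2T}N_T^\theta
\]
satisfies $\mathcal P(\xi)=x$ and attains this bound.

(2) Suppose the norms are not all equal. Then some edge of $\Theta$ has endpoints $\bar\theta\pm d$ with $d'\bar\theta>0$. Choose $\nu$ such that $\nu'(\theta-\bar\theta)\ge0$ on $\Theta$, with equality exactly on this edge. Write $\bar N=N^{\bar\theta}$. For a large constant $K$, set
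\[
H=-\bar N_T+K\int_0^Te^{|\bar\theta|^2(T-s)}\bar N_s\,\nu'(dW_s+\bar\theta ds),
\]
and let $\mathcal D(\theta)=\E[\frac12(N^\theta_T)^2+N^\theta_TH]$.

Step 1: $\mathcal D$ has no maximizer. Write $\theta=\bar\theta+u$ and $N^\theta=\bar Ne^{D}$. Let $\tilde\PP$ have the density process $\bar N_t^2e^{-|\bar\theta|^2t}$. Then $\tilde W_t=W_t+2\bar\theta t$ is a $\tilde\PP$-Brownian motion with the same filtration as $W$. We have
\begin{gather*}
dD=\big(u'\bar\theta-\tfrac12|u|^2\big)ds-u'd\tilde W,\qquad D_0=0,\\
-e^{-|\bar\theta|^2T}\mathcal D(\theta)=\tilde\E\Big[e^{D_T}-\tfrac12e^{2D_T}+K\int_0^Te^{D_s}\nu'u_s\,ds\Big].
\end{gather*}
This is the problem \eqref{aux} with $U=\Theta-\bar\theta$, $\Phi=e^y-\frac12e^{2y}$ and $k=Ke^y\nu'u$. Let $\mathcal O=(0,T+1)\times(-1,1)$. The constants in the following estimates do not depend on $K$.

The value $v$ is locally bounded, because $k\ge0$ and $k=0$ on the edge. As a function of $\lambda=e^y$, the cost of each control is a quadratic polynomial with second derivative at most $-c$. So $v+c\lambda^2/2$ is concave in $\lambda$. This gives $|v_y|\le C$ and $v_{yy}-v_y\le-c$ on $\mathcal O$. Restricting a control to a shorter horizon shows that $v+Ct$ is non-decreasing in $t$. By \eqref{dp2} with $u=d$,
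\[
-C\le v_t\le\tfrac12|d|^2(v_{yy}-v_y)+d'\bar\theta\,v_y\le C .
\]
Thus (H1) holds with $\mathcal J=\{|P|<C,\ -C<Q-P<0\}$ for a large $C$.

For $(P,Q)\in\mathcal J$, the function
\[
u\mapsto\tfrac12|u|^2(Q-P)+u'\bar\theta P+Ke^y\nu'u
\]
is strictly concave, so its minimizers are vertices of $U$. For large $K$, only $\pm d$ can occur. The minimizer is $-d$ if $P>0$ and $d$ if $P<0$. Hence (H2) holds with $\omega=P$, $e=d/|d|$ and $c_\pm=|d|$.

Finally, $v(t,\cdot)\to\Phi$ as $t\downarrow0$, and $\Phi$ is not monotone on $(-1,1)$. This gives (H3). Proposition \ref{test}, applied at $(T,0)$, proves the claim.

Step 2: Return to \eqref{mvh}. Take a maximizing sequence $\theta^j$ for $\mathcal D$ such that $N^j=N_T^{\theta^j}$ satisfies $\E(N^j)^2\to A\ge1$. Put $x=\sup\mathcal D+A/2$. For any portfolio, choose $\theta$ with $\E[N^\theta_TX_T]=x$. By Step 1,
\[
\tfrac12\E(X_T-H)^2\ge\E\big[N_T^\theta(X_T-H)-\tfrac12(N^\theta_T)^2\big]=x-\mathcal D(\theta)>A/2 .
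\]
On the other hand, $\lambda_j=(x-\E[N^jH])/\E(N^j)^2\to1$, and
\[
\mathcal P(H)<x\le\mathcal P(H+\lambda_jN^j).
\]
So $\mathcal P(H+\lambda N^j)=x$ for some $\lambda\in[0,\lambda_j]$. The infimum in \eqref{mvh} is therefore at most $\lim\lambda_j^2\E(N^j)^2=A$. It equals $A$ and is not attained. \eof

\begin{remark}
For one stock, the condition is $|\underline\mu|=|\bar\mu|$. With constant coefficients and a non-zero friction, the three examples of \cite{JJS} (short selling costs, price pressure and taxes) all have $0\le\underline\mu<\bar\mu$, so the condition fails. In this case $\nu=0$, and the claim without an optimal hedge is $H=-\exp(-\bar\theta W_T-\bar\theta^2T/2)$, where $\bar\theta=(\underline\mu+\bar\mu)/(2\sigma)$. By contrast, a constant $H$ has an optimal hedge \cite{JJS}.
\end{remark}

\section{Concluding remarks}

Within the class of problems studied here, and apart from the exponential loss, solvability for all data is decided by comparing the curvature of the friction with the risk aversion on each side of the vertex. When the comparison holds, two exponential means replace convexity. When it fails, some market with constant coefficients calls for a switching rule that no portfolio adapted to $W$ can follow. Since $n\ge m$ is arbitrary in Theorem \ref{nonexist}, observing additional independent Brownian motions does not help.

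Several questions remain. (1) Theorem \ref{main} concerns all markets at once. What is the criterion in one fixed market, beyond the case of Theorem \ref{fixed}? (2) What replaces \eqref{curv} when the drift also depends on the wealth, as it does with a higher borrowing rate? (3) The proof of Lemma \ref{sandwich} uses continuous paths. Is there an analogue with jumps?

\end{document}
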